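# Violation Thresholds for Constant-horizon POMDP with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained and chance-constrained POMDP, or (C)C-POMDP, admit a Fully Polynomial Time Approximation Scheme (FPTAS) when the horizon $h$ is constant and there is one constraint. We determine how much of this survives when the number $d$ of constraints is part of the input. We consider deterministic plans that may stop early, and ask by what factor a polynomial-time planner must exceed the budgets in order to keep a fixed fraction $\alpha\in(0,1)$ of the optimal reward. For every fixed $h\ge2$, assuming P $\ne$ NP, we find this factor up to $1\pm o(1)$ as $d\to\infty$. First, it equals $\ln d/\ln^{(h)}d$, where $\ln^{(h)}$ is the $h$-fold iterated logarithm. Thus each additional time step makes the problem asymptotically harder to approximate. Second, if the number of actions is also fixed, the factor is $(h-1)\ln d/\ln\ln d$. Both lower bounds hold under full observability, and the second holds with a single action. The matching algorithms are deterministic and allow partial observability.

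## 1 Introduction

An autonomous agent that acts under uncertainty usually has several ways to fail. A vehicle in traffic, for example, may be given a separate risk budget for each road user around it. *Constrained partially observable Markov decision process* (C-POMDP) expresses such requirements as bounds on expected penalties. *Chance-constrained* POMDP (CC-POMDP) expresses them as bounds on failure probabilities.

Khonji, Jasour and Williams [2019] studied both models with a constant horizon and one constraint. They proved NP-hardness for a fully observable system with a single action, where the agent only decides when to stop. They also gave an FPTAS by viewing the problem as knapsack on an And-Or tree. In their results, the horizon and the number of actions affect the running time but not the quality of approximation.

The natural improvement is to allow many constraints. Any constant number can be handled by standard multi-objective methods, at the price of exceeding each budget by a factor $1+\epsilon$ [Papadimitriou and Yannakakis, 2000]. With $d$ constraints and horizon two, the problem resembles congestion minimization. There, randomized rounding loses a factor $O(\log d/\log\log d)$ [Raghavan and Thompson, 1987], and hardness of the same order is known under an assumption stronger than P $\ne$ NP [Chuzhoy *et al.*, 2007].

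For longer horizons, the closest work concerns shortest paths with $d$-dimensional costs in series-parallel graphs of order $k$, which correspond to And-Or trees with $k=h-1$. Li *et al.* [2024] give an $O(k\log d)$-approximation for the $\ell_\infty$ objective. Makarychev *et al.* [2024] analyze $\ell_p$ objectives through iterated Poisson variables and higher-order Bell numbers, whose growth involves iterated logarithms. Carlson *et al.* [2026] prove matching hardness for each fixed integer $p\ge2$ by tensoring Label Cover instances. Their $\tilde\Omega(\log^2 n)$ bound for $\ell_\infty$ requires unbounded depth and a subexponential-time assumption. To our knowledge, no lower bound growing faster than $\log d/\log\log d$ was known at any fixed depth.

This work determines the best violation factor for every fixed horizon, including the leading constant. Assuming P $\ne$ NP, for plans that may stop early and any fixed reward fraction in $(0,1)$, it is as follows up to $1\pm o(1)$.

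| Horizon | Fixed number of actions | Unrestricted number of actions |
|---|---|---|
| $2$ | $\ln d/\ln\ln d$ | $\ln d/\ln\ln d$ |
| $3$ | $2\ln d/\ln\ln d$ | $\ln d/\ln\ln\ln d$ |
| $h$ | $(h-1)\ln d/\ln\ln d$ | $\ln d/\ln^{(h)}d$ |

Our reductions share the nested Label Cover structure of Carlson *et al.* The main new ingredient is a small family of constraints that detects subtrees of a prescribed, very uneven shape. Different shapes give the two columns. The table also separates knapsack on ordinary trees (one action) from knapsack on And-Or trees for every $h\ge3$, although both have an FPTAS when $d=1$.

Sec. 2 defines the problem, and Sec. 3 gives its integer program and a relaxation. Sec. 4 proves the two lower bounds. Sec. 5 gives the matching algorithms.

## 2 Problem Definition

The horizon $h\ge2$ is a constant, and we write $k\triangleq h-1$ and $[N]\triangleq\{1,\dots,N\}$. Let $\ln^{(0)}x\triangleq x$ and $\ln^{(t+1)}x\triangleq\ln(\ln^{(t)}x)$.

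A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations. It also has transition and observation probabilities, an initial distribution, and a reward function $U:\mathcal S\times\mathcal A\to\mathbb R_+$. All data are rational and listed explicitly.

Let $\widetilde{\mathcal A}$ be the set of sequences $q=a_1o_1a_2\cdots o_ta_{t+1}$ with $0\le t\le k$. We call $t$ the *depth* of $q$. The *children* of $q$ are the sequences $qoa\in\widetilde{\mathcal A}$. We write $q'\succeq q$ if $q$ is a prefix of $q'$, allowing equality.

**Definition 2.1** ([Khonji *et al.*, 2019]). *A conditional plan is a vector $\mathbf x\in\{0,1\}^{\widetilde{\mathcal A}}$ such that*
$$\sum_{a\in\mathcal A}x_a\le1,\qquad \sum_{a\in\mathcal A}x_{qoa}\le x_q\quad\text{for all } o\in\mathcal O \text{ and all } q \text{ of depth less than } k.\tag{1}$$

Plans are therefore deterministic and may depend on the whole history. Where a plan selects no action, execution stops with no further reward or risk.

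**Definition 2.2** ((C)C-POMDP with $d$ constraints). *A C-POMDP has penalty functions $U_1,\dots,U_d:\mathcal S\times\mathcal A\to\mathbb R_+$, and the $j$-th cost of a plan is its expected total $j$-th penalty. A CC-POMDP has risky sets $\mathcal R_1,\dots,\mathcal R_d\subseteq\mathcal S$, and the $j$-th cost is the probability of visiting $\mathcal R_j$. Each cost has a budget. $\mathrm{OPT}$ is the largest expected total reward of a plan that meets all budgets.*

We assume that the empty plan meets the budgets, since otherwise no plan does.

**Definition 2.3.** *An $(\alpha,\beta)$-approximation returns a plan with reward at least $\alpha\cdot\mathrm{OPT}$ in which every cost is at most $\beta$ times its budget.*

Guarantees in which $\beta$ depends on $d$ are understood for all sufficiently large $d$.

## 3 Formulation for (C)C-POMDP

### 3.1 ILP Formulation

As observed by Khonji *et al.* [2019], rewards and costs are linear in the plan. Let $u_q$ be the expected reward of the last action of $q$, weighted by the probability of the observations in $q$ given its actions. For C-POMDP, define $r^j_q$ in the same way from $U_j$, and let $C_j$ be the budget.

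For CC-POMDP, let $r_q^j$ be the probability, given the actions of $q$, that its observations occur and its last action causes the first visit to $\mathcal R_j$. Let $C_j$ be the budget minus the probability of starting in $\mathcal R_j$.

For constant $h$, the forward recursion computes these non-negative numbers in polynomial time. Both problems become
$$\max\sum_q u_qx_q\quad\text{subject to (1)},\quad \sum_q r^j_qx_q\le C_j\ \ (j\in[d]),\quad x_q\in\{0,1\}.$$
A plan that exceeds $C_j$ by a factor of at most $\beta\ge1$ exceeds the original budget by a factor of at most $\beta$.

If $C_j=0$, we delete every $q$ with $r_q^j>0$, together with its descendants. After scaling, we may then assume $C_j=1$ for all $j$. We call $\sum_q r_q^jx_q$ the *load* of constraint $j$.

### 3.2 Linear Relaxation

For each first action $a$, consider the following program over the sequences $q\succeq a$:
$$\begin{aligned}
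(\mathrm{LP}_a)\quad \max\ &\sum_q u_qx_q\\
\text{subject to }\ &x_a=1,\qquad \mathbf x\ge0,\qquad \sum_{a'}x_{qoa'}\le x_q\quad\forall q,o,\\
&\sum_{q'\succeq q}r^j_{q'}x_{q'}\le x_q\quad\forall q,j.
\end{aligned}\tag{2}$$
The last row imposes each budget on each subtree, as in [Li *et al.*, 2024]. Every feasible plan that starts with $a$ satisfies (2).

## 4 Hardness of (C)C-POMDP

This section proves our main results. Each holds for both C-POMDP and CC-POMDP.

**Theorem 4.1.** *Fix $h\ge2$ and $\alpha,\delta\in(0,1)$. Unless* P = NP, *horizon-$h$ (C)C-POMDP has no polynomial-time*
$$\Big(\alpha,\ (1-\delta)\frac{\ln d}{\ln^{(h)}d}\Big)\text{-approximation},$$
*even for fully observable instances.*

**Theorem 4.2.** *Fix $h\ge2$ and $\alpha,\delta\in(0,1)$. Unless* P = NP, *horizon-$h$ (C)C-POMDP has no polynomial-time*
$$\Big(\alpha,\ (1-\delta)(h-1)\frac{\ln d}{\ln\ln d}\Big)\text{-approximation},$$
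*even for fully observable instances with a single action.*

By duplicating the action, Theorem 4.2 extends to any fixed number of actions.

### 4.1 Label Cover and Tests

**Definition 4.3** (Label Cover). *An instance is a bipartite multigraph with edge set $E$, a set $\Sigma$ of labels, a set $\Gamma$ of colors, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Left vertices receive labels and right vertices receive colors. Edge $e$ is satisfied if $\pi_e$ maps its left label to its right color. The value* val *is the largest fraction of edges that can be satisfied together.*

Let the size $n$ bound the numbers of vertices, edges, labels and colors. We use two published results.

**Fact 4.4** ([Dinur and Steurer, 2014, Corollary 1.4]). *For every constant $c>0$, it is NP-hard to distinguish* $\mathrm{val}=1$ *(Yes) from* $\mathrm{val}\le(\ln n)^{-c}$ *(No).*

Their convention allows edge weights and partial maps. To remove these, replace an edge of normalized weight $\omega$ by $\lceil n^2\omega\rceil$ copies, and complete the map of each copy with a color private to that copy. This preserves value $1$, raises any value by at most $2/n$, and increases the size polynomially. Since $c$ is arbitrary, the stated form follows.

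**Fact 4.5** ([Naor *et al.*, 1995]). *In time $2^{O(B)}N^{O(1)}$ one can construct $2^{O(B)}\log(2N)$ maps $[N]\to[B]$ such that every set of at most $B$ points is mapped injectively by one of them.*

We apply Fact 4.4 with $c=3k+13$. Throughout this section $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$. Each reduction will choose an integer $m\le\ln n$ that tends to infinity with $n$. Put
$$\eta\triangleq m^{-(k+3)}.$$

We first convert Label Cover to a many-query form, in the spirit of the multi-prover system of Feige [1998]. A *test* $v$ has $m^{k+4}$ *slots*. Slot $i$ holds a variable $y_{v,i}$ and a map $\pi_{v,i}:\Sigma\to\Gamma$. Suppose that each variable has a possibly empty list of labels. A slot *produces* the images of its variable's list under its map. The test is *clean* for these lists if no two slots produce a common color.

**Lemma 4.6.** *In polynomial time one can construct at most $2n^2$ variables, a positive probability distribution $p$ on them, and a family $V$ of at most $8n^4$ tests with the following properties.*

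1. *The variables in each test are distinct. For every fixed $i$ and uniform $v\in V$, the variable $y_{v,i}$ has distribution $p$.*
2. *In the Yes case, there is a labeling $\sigma^*$ of the variables such that, within each test, all slots produce the same color.*
3. *In the No case, for any lists of size at most $m$, at least a $1-\eta$ fraction of the tests are clean.*

*Proof.* Choose a prime $P$ with $n\le P\le2n$, and note that $m^{k+4}<P$. A variable is a pair consisting of a left vertex and an element of $\mathbb F_P$. Let $E(e)$ be the set of edges with the same right endpoint as $e$. Fix a map $\phi_e:\mathbb F_P\to E(e)$ under which each edge has at most $2P/|E(e)|$ preimages.

There is one test for each $(e,\nu_1,\nu_2,\nu_3)\in E\times\mathbb F_P^3$. Its slot $i$ uses the edge $e_i=\phi_e(\nu_1+i\nu_2)$. The slot holds the map $\pi_{e_i}$ and the variable (left endpoint of $e_i$, $\nu_3+i$).

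The second coordinates of these variables are distinct, and $(\nu_1+i\nu_2,\nu_3+i)$ is uniform and independent of $e$. This defines $p$ and gives property 1, once we discard variables that never occur. For property 2, give every variable the label of its vertex in a satisfying assignment.

For property 3, first take a single labeling $\sigma$ and slots $i\ne i'$. Given $e$ and $\nu_3$, the edges $e_i$ and $e_{i'}$ are independent. Hence the probability that the two colors agree is at most the largest probability of a color in slot $i$. This is at most twice the largest fraction of $E(e)$ receiving a common color from the left labeling $\sigma(\cdot,\nu_3+i)$.

Averaged over $e$, that largest fraction is the fraction of edges satisfied when each right vertex takes its most frequent color. So the two slots agree with probability at most $2\,\mathrm{val}$.

Now pick a label independently and uniformly from each nonempty list. If two slots can produce a common color, they do so with probability at least $m^{-2}$. A union bound over pairs of slots shows that the fraction of tests that are not clean is at most $m^{2k+10}\,\mathrm{val}\le\eta$. □

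### 4.2 The Label Tree and Its Constraints

The *label tree* consists of all sequences $w=(y_1,\sigma_1,\dots,y_t,\sigma_t)$ of variable-label pairs, of depth $0\le t\le k$. It has polynomial size. Let $p(w)\triangleq\prod_s p(y_s)$.

A *selection* $F$ is a prefix-closed set of nodes containing the root. At each $w\in F$ it defines the lists $F_w(y)\triangleq\{\sigma:(w,y,\sigma)\in F\}$. Put
$$N_t(F)\triangleq\sum_{w\in F\text{ of depth }t}p(w).$$
In the Yes case, the *honest selection* consists of all nodes with $\sigma_s=\sigma^*(y_s)$ for every $s$. Its lists have size at most one, and $N_k=1$.

**Lemma 4.7.** *Let $D_1,\dots,D_d$ be sets of non-root nodes. In time polynomial in $n$ and $d$ one can construct fully observable horizon-$h$ instances of two types:*

- *Type I has action set $\Sigma$, and its plans realize exactly the selections whose lists have size at most one.*
- *Type II has one action, and its plans realize all selections.*

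*A plan realizing $F$ has reward $N_k(F)$, and its $j$-th cost is $|F\cap D_j|$ times the budget.*

*Proof.* Both types have a start state, an absorbing safe sink, and absorbing failure states $f_1,\dots,f_d$, with $\mathcal R_j=\{f_j\}$. Any action in the start state *executes* the root.

Type I also has a state $(w,y)$ for each node $w$ of depth less than $k$ and each variable $y$. Playing $\sigma$ there executes the node $(w,y,\sigma)$. Type II instead has a state for each non-root node, and playing the action there executes that node.

For $w$ of depth $t$, let $\rho(w)=2^{-t}p(w)$ in Type I and $\rho(w)=(2|\Sigma|)^{-t}p(w)$ in Type II. Every budget equals $\Delta\triangleq\min_w\rho(w)/(2d)$. Executing $w$ has these outcomes:

- For each $j$ with $w\in D_j$, the system moves to $f_j$ with probability $\Delta/\rho(w)$. These probabilities sum to at most $1/2$.
- If $t<k$, then with probability $1/2$ the system draws $y\sim p$. It moves to $(w,y)$ in Type I, and to $(w,y,\sigma)$ with uniform $\sigma$ in Type II.
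- With the remaining probability, it moves to the sink.

Executing a node $w$ of depth $k$ earns $p(w)/\rho(w)$. All other rewards are zero.

The nodes that a plan executes with positive probability, together with the root, form a selection $F$. Every selection of the stated kind arises in this way. Each non-root $w\in F$ is executed with probability exactly $\rho(w)$. Thus the reward is $N_k(F)$, and $f_j$ is reached with probability $\Delta|F\cap D_j|$.

For C-POMDP, charge the $j$-th penalty $\Delta/\rho(w)$ for executing $w\in D_j$. □

It remains to choose the sets $D_j$. A *template* of depth $t\le k$ consists of positive integer branching numbers $b_1,\dots,b_t$ and widths $W_1,\dots,W_t\le m^{k+4}$. Write $B_s\triangleq b_1\cdots b_s$.

For each $s\le t$ we construct a family $\mathcal G_s$ of maps
$$[W_1]\times\dots\times[W_{s-1}]\times\Gamma\ \to\ [W_s].$$
To do so, hash the domain to $[B_s]$ using Fact 4.5, and compose with every map $[B_s]\to[W_s]$. Then every partial map defined on at most $B_s$ points extends to a member of $\mathcal G_s$.

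**Definition 4.8** (Probe). *Tests $v_1,\dots,v_t$ and maps $g_s\in\mathcal G_s$ define a probe. It is the set of all nodes $(y_{v_1,i_1},\sigma_1,\dots,y_{v_t,i_t},\sigma_t)$ with $i_s\in[W_s]$ such that*
$$g_s\big(i_1,\dots,i_{s-1},\pi_{v_s,i_s}(\sigma_s)\big)=i_s\qquad\text{for all }s\le t.\tag{3}$$

The logarithm of the number of probes of a template is at most
$$\sum_{s\le t}B_s\big(\ln W_s+O(1)\big)+O(\ln n),\tag{4}$$
where the implied constants depend only on $h$.

**Definition 4.9** (Fan). *A fan for a template and tests $v_1,\dots,v_t$ is a selection of depth $t$ in which, for $1\le s\le t$, every node of depth $s-1$ has exactly $b_s$ children. Each of these children appends a pair $(y_{v_s,i},\sigma)$ with $i\in[W_s]$. We call $i$ its slot and $\pi_{v_s,i}(\sigma)$ its color. We require that:*

1. *siblings in different slots have different colors;*
2. *siblings of depth less than $t$ are in different slots.*

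**Lemma 4.10.** *The honest selection has at most one node in each probe. For every fan, some probe contains all $B_t$ of its leaves.*

*Proof.* In the honest selection, the color in (3) depends only on $v_s$. So (3) determines $i_1,i_2,\dots,i_t$ in turn, and these determine the node.

Now consider a fan. For each of its nodes of depth $s$, with slot sequence $i_1,\dots,i_s$ and color $\gamma$, prescribe $g_s(i_1,\dots,i_{s-1},\gamma)=i_s$. Two nodes giving the same argument have the same parent, by condition 2. They then have the same slot, by condition 1. Hence the prescriptions are consistent. There are at most $B_s$ of them, so some $g_s\in\mathcal G_s$ satisfies them all. □

Both reductions now follow the same plan. In the Yes case, the honest selection is feasible, so $\mathrm{OPT}\ge1$. In the No case, we show that every plan with reward at least $\alpha$ has a load greater than the factor $\beta$ in the theorem. An $(\alpha,\beta)$-approximation would then decide Label Cover: run it, and check whether its output has reward at least $\alpha$ and all loads at most $\beta$.

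In both proofs, $K$ is a large constant and $c_0$ is a constant depending only on $h$. We add empty sets $D_j$ if necessary so that $d\ge n$. In particular, $\ln d\ge m$.

### 4.3 Proof of Theorem 4.1

Let $m$ be the largest integer with $m\ln^{(k)}m\le K\ln n$, and put $\lambda_t\triangleq\ln^{(t)}m$. Then $m\le\ln n$ and $m\lambda_k=(1-o(1))K\ln n$.

Use the Type I instance whose sets $D_j$ are the probes of the following template of depth $k$:
$$b_t=\Big\lfloor\frac{\lambda_{t-1}}{\lambda_t}\Big\rfloor\quad(t<k),\qquad b_k=\lfloor\lambda_{k-1}\rfloor,\qquad W_t=\Big\lceil\frac{2kb_t}{\alpha}\Big\rceil.$$

*Size.* We have $B_t\le m/\lambda_t$ for $t<k$, and $(1-o(1))m\le B_k\le m$. Also $\ln W_t\le\lambda_t+O(1)$ for all $t$. So each depth $t<k$ contributes $O(m)$ to (4), and depth $k$ contributes at most $m\lambda_k+O(m)$. Therefore
$$\ln d\le\big(1+c_0/K+o(1)\big)\,m\lambda_k=O(\ln n),$$
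and the reduction takes polynomial time. Since $\ln^{(h)}d=\ln^{(k)}(\ln d)\ge\lambda_k$,
$$\frac{\ln d}{\ln^{(h)}d}\le\big(1+c_0/K+o(1)\big)\,m.\tag{5}$$

*The No case.* Let $F$ have lists of size at most one, with $N_k(F)\ge\alpha$. Each sequence of variables then belongs to at most one node of $F$.

Choose $v_t\in V$ and $i_t\in[W_t]$, for $t\le k$, uniformly and independently. The variables $y_t=y_{v_t,i_t}$ are independent with distribution $p$. Call $(i_1,\dots,i_k)$ *good* if

- $F$ has a node with variable sequence $y_1,\dots,y_k$, and
- for every $t$, the test $v_t$ is clean for the lists at that node's ancestor of depth $t-1$.

The first event has probability $N_k(F)$. The node of $F$ with variables $y_1,\dots,y_{t-1}$, if it exists, is independent of $v_t$. By Lemma 4.6, the sequence is good with probability at least $\alpha-k\eta>\alpha/2$. Fix tests for which more than an $\alpha/2$ fraction of the slot sequences are good.

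Call a sequence of length $k$ *alive* if it is good. Recursively, call a sequence of length $t-1$ alive if at least $b_t$ of its one-step extensions are alive. Since $b_t/W_t\le\alpha/(2k)$, backward induction shows that a sequence of length $t$ that is not alive has at most a $(k-t)\alpha/(2k)$ fraction of good completions. Hence the empty sequence is alive.

Starting from the empty sequence, keep $b_t$ alive extensions of each kept sequence of length $t-1$. Every kept sequence has a good completion. It therefore corresponds to a node of $F$ at which the next test, if any, is clean. These nodes form a fan.

By Lemma 4.10, some load is at least $B_k=(1-o(1))m$. Choose $K$ so that $(1-\delta)(1+c_0/K)<1$. By (5), this load exceeds $(1-\delta)\ln d/\ln^{(h)}d$. □

### 4.4 Proof of Theorem 4.2

With one action, a plan can keep many labels per variable near the root and thin them out later. We show that some step must thin them by a factor of only $O(m^{1/k})$, and we provide a template for each possible step.

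Let $m$ be the largest integer with $m\ln m\le K\ln n$, and put
$$\kappa\triangleq\frac{m^{1/k}}{\alpha},\qquad b\triangleq\lceil\ln m\rceil,\qquad \xi\triangleq\frac{\alpha}{4\kappa m^{k+1}}.$$
For large $n$ we have $m\le\ln n$ and $\eta\le\xi/2\le1/(4\kappa m)$. Use the Type II instance with the following sets $D_j$:

- the *list sets* $\{(w,y,\sigma):\sigma\in\Sigma\}$, for all $y$ and all $w$ of depth less than $k$;
- the probes of the depth-one template with branching number $m$ and width $\lceil2\kappa\rceil$;
- for $2\le t\le k$, the probes of the depth-$t$ template with branching numbers $(\lceil m/b\rceil,1,\dots,1,b)$ and widths $(\lceil2m/\xi\rceil,1,\dots,1,\lceil2\kappa b\rceil)$.

All widths are at most $m^{k+4}$. The honest selection meets each list set exactly once, so it remains feasible.

*Size.* In each template, the last depth contributes $(1/k+o(1))\,m\ln m$ to (4). Each earlier depth contributes $\lceil m/b\rceil\cdot O(\ln m)=O(m)$. There are $n^{O(k)}$ list sets. Thus $\ln d\le(1/k+c_0/K+o(1))\,m\ln m$, and the reduction takes polynomial time. Since $\ln\ln d\ge\ln m$,
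$$k\,\frac{\ln d}{\ln\ln d}\le\big(1+kc_0/K+o(1)\big)\,m.\tag{6}$$

*The No case.* We claim that every selection $F$ with $N_k\ge\alpha$ has a load of at least $m$. We may assume that all lists have size less than $m$, since otherwise a list set proves the claim. Then $N_t\le mN_{t-1}$ for all $t$, and so
$$N_{t-1}\ge\alpha\,m^{-(k-t+1)}.\tag{7}$$

For $w\in F$, let $\ell(w)\triangleq\sum_y p(y)|F_w(y)|$. The sum of $p(w)\ell(w)$ over the nodes of $F$ of depth $t-1$ equals $N_t$.

Given $W$ and $b'$, call a test *rich* for $w$ if it is clean for the lists at $w$, and the lists in its first $W$ slots have total size at least $b'$. For a uniform test, this total is at most $mW$ and has mean $W\ell(w)$. It is less than $b'$ unless the test is rich or not clean. Therefore
$$\Pr_v[v\text{ is rich for }w]\ \ge\ \frac{\ell(w)-b'/W}{m}-\eta.\tag{8}$$

One of the next two cases must hold. Otherwise $N_k<m/\kappa^k=\alpha^k\le\alpha$.

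*Case 1: $N_1\ge m/\kappa$.* Apply (8) at the root with $W=\lceil2\kappa\rceil$ and $b'=m$. The right side is at least $1/(2\kappa)-\eta>0$. A rich test yields a fan in $F$ with $m$ leaves for the depth-one template.

*Case 2: $N_t\ge N_{t-1}/\kappa$ for some $t\ge2$.* Apply (8) with $W=\lceil2\kappa b\rceil$ and $b'=b$. Summing over the nodes of $F$ of depth $t-1$ and using (7),
$$\sum_w p(w)\Pr_v[v\text{ is rich for }w]\ \ge\ N_{t-1}\Big(\frac1{2\kappa m}-\eta\Big)\ \ge\ \frac{N_{t-1}}{4\kappa m}\ \ge\ \xi\,m^{t-1}.$$
So we can fix a test $v_t$ that is rich for a set $Q$ of these nodes with $\sum_{w\in Q}p(w)\ge\xi m^{t-1}$. At most $m^{t-1}$ nodes of $Q$ share a variable sequence. Hence $t-1$ independent samples from $p$ form the variable sequence of a node of $Q$ with probability at least $\xi$.

Choose $v_1,\dots,v_{t-1}\in V$ and $i\in[W_1]$ uniformly and independently, where $W_1=\lceil2m/\xi\rceil$. With probability at least $\xi-\eta\ge\xi/2$, the test $v_1$ is clean for the lists at the root and
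$$\big(y_{v_1,i},\ y_{v_2,1},\ \dots,\ y_{v_{t-1},1}\big)$$
is the variable sequence of a node of $Q$. Fix tests for which this holds for at least $\xi W_1/2\ge m$ values of $i$.

Keep $\lceil m/b\rceil$ of these values. For each, keep the path to one corresponding node of $Q$, and $b$ children of that node in $F$ that lie in the first $\lceil2\kappa b\rceil$ slots of $v_t$. The paths start in different slots of $v_1$. Moreover, $v_1$ is clean at the root and $v_t$ is clean at every node of $Q$. So this is a fan for the depth-$t$ template, with at least $m$ leaves.

In both cases Lemma 4.10 proves the claim. Choose $K$ so that $(1-\delta)(1+kc_0/K)<1$. By (6), $m>(1-\delta)k\ln d/\ln\ln d$. □

### 4.5 Consequence for Robust Shortest Path

In $\ell_\infty$-Shortest Path, edges have cost vectors in $\mathbb R_+^d$, and the goal is to minimize the largest coordinate of the cost of a source-sink path. The *order* of a series-parallel graph is its number of nested series compositions.

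**Corollary 4.11.** *For fixed $k\ge1$ and $\delta\in(0,1)$, it is NP-hard to approximate $\ell_\infty$-Shortest Path on series-parallel graphs of order $k$ within $(1-\delta)\ln d/\ln^{(k+1)}d$.*

*Proof.* Use the sets $D_j$ of Sec. 4.3 with $\alpha=1/2$. For a node $w$ of depth $k$, let $G_w$ be a single edge whose $j$-th cost is $1$ if $w\in D_j$ and $0$ otherwise. For a shallower node, let $G_w$ be the series composition over $y$ of the parallel composition over $\sigma$ of the graphs $G_{(w,y,\sigma)}$.

Paths through the graph of the root correspond to selections whose lists at depths less than $k$ all have size one. These selections have $N_k=1$, so the analysis of Sec. 4.3 applies. □

## 5 Algorithm

We now show that neither lower bound can be raised. Both algorithms round $(\mathrm{LP}_a)$ from the root down, as in [Garg *et al.*, 2000]. Bounding exponential moments by induction over the tree is a known technique [Guo *et al.*, 2022; Li *et al.*, 2024], and Guo *et al.* also rescale LP values before rounding. The estimate in Sec. 5.2 is the exponential-moment counterpart of the Bell-number bound of Makarychev *et al.* [2024].

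Fix $\epsilon\in(0,1)$, and let $o(1)$ now refer to $d\to\infty$. Put $\Lambda\triangleq\ln d/\ln\ln d$.

---

**Algorithm 1** Round-Plan

**Input:** coefficients $(u_q,r_q^j)$ with unit budgets; accuracy $\epsilon$

**Output:** a conditional plan

1. Solve $(\mathrm{LP}_a)$ for every $a\in\mathcal A$.
2. If none has a solution of positive value, return the empty plan.
3. Let $\mathbf x$ be the best solution and $R^*$ its value. Delete all nodes with $x_q=0$.
4. Compute $\theta$ and $\mathbf z$ as in Sec. 5.2, or as in Sec. 5.3 if $|\mathcal A|$ is fixed.
5. Return the plan given by Lemma 5.1.

---

If the algorithm stops in step 2, then $\mathrm{OPT}=0$. Otherwise $R^*\ge\mathrm{OPT}$.

### 5.1 Rounding

Let $a$ be the root of the remaining tree. Suppose that $\mathbf z>0$ satisfies $z_a=1$ and $\sum_{a'}z_{qoa'}\le z_q$. Independently for each pair $(q,o)$, choose the child $qoa'$ with probability $z_{qoa'}/z_q$, and no child with the remaining probability. The nodes reachable from $a$ through these choices form a random plan, which contains each $q$ with probability $z_q$.

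Fix a constraint and omit its index $j$. For $\theta>0$, let $M_q$ be the expectation of $\exp(\theta\cdot\text{load in the subtree of }q)$, given that $q$ is in the plan. By independence,
$$M_q=e^{\theta r_q}\prod_{o}\Big(1+\sum_{a'}\frac{z_{qoa'}}{z_q}(M_{qoa'}-1)\Big).\tag{9}$$
Every $M_q$ is at least $1$. With $c$ ranging over the children of $q$, it follows that
$$\ln M_q\le\theta r_q+\sum_c\ln\Big(1+\frac{z_c}{z_q}(M_c-1)\Big).\tag{10}$$

**Lemma 5.1.** *Suppose that $\mathbf z\ge(1-\epsilon/2)\mathbf x$, that $1\le\theta\le\Lambda$, and that $M_q\le e^\Lambda$ for every node and constraint. Then one can find, in deterministic polynomial time, a plan with reward at least $(1-\epsilon)R^*$ and all loads at most*
$$\beta\triangleq\frac{\ln(4d/\epsilon)+h\Lambda}{\theta}=(1+o(1))\frac{\ln d}{\theta}.$$

*Proof.* Let $R$ and $L_1,\dots,L_d$ be the reward and the loads of the random plan. Put $\Phi=\sum_je^{\theta(L_j-\beta)}$.

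Condition on the plan containing $q$. The expectation of $e^{\theta L_j}$ is then $M_q$ times one copy of (9) for each proper ancestor of $q$, in which the factor for the observation leading to $q$ is omitted. Omitted factors are at least $1$, so this expectation is at most $e^{h\Lambda}$. Thus $\mathbb E[\Phi\mid q]\le\epsilon/4$, and
$$\mathbb E[R(1-\Phi)]=\sum_qu_qz_q\big(1-\mathbb E[\Phi\mid q]\big)\ge(1-3\epsilon/4)R^*.$$

Fix the independent choices one at a time by the method of conditional expectations. The same product formulas apply after some choices have been fixed. By (2), every remaining $r_q^j$ is at most $1$, so all exponents are polynomially bounded. Polynomially many bits of precision therefore keep the total loss below $\epsilon R^*/4$.

The final plan satisfies $R(1-\Phi)\ge(1-\epsilon)R^*>0$. Hence $R\ge(1-\epsilon)R^*$ and $\Phi<1$, and the latter gives $L_j<\beta$ for all $j$. □

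To bound $M_q$, define $\mu_q\triangleq\sum_{q'\succeq q}r_{q'}x_{q'}/x_q$. By (2) and the definition,
$$0\le\mu_q\le1,\qquad x_q\mu_q=x_qr_q+\sum_cx_c\mu_c.\tag{11}$$
We will also use the convexity bound $e^{s\mu}-1\le e^s\mu$, valid for $s\ge0$ and $\mu\in[0,1]$.

### 5.2 Unrestricted Number of Actions

Take $\mathbf z=\mathbf x$. Put $\theta_t\triangleq\ln^{(t)}\Lambda$ and $\theta\triangleq\theta_k=(1-o(1))\ln^{(h)}d$.

We claim that $\ln M_q\le\theta_t\mu_q$ for every $q$ of depth $t$. At depth $k$ this holds with equality. At a smaller depth, induction gives $M_c-1\le e^{\theta_{t+1}}\mu_c=\theta_t\mu_c$ for each child $c$. By (10) and (11),
$$\ln M_q\le\theta r_q+\theta_t\sum_c\frac{x_c}{x_q}\mu_c\le\theta_t\mu_q.$$
Since $\theta_t\mu_q\le\Lambda$, Lemma 5.1 applies.

### 5.3 Fixed Number of Actions

Here we select shallow nodes more often than the LP does, and thin them at each later step. Put
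$$\zeta\triangleq\frac{\epsilon}{2k},\qquad \kappa\triangleq\frac{\zeta}{|\mathcal A|}\Lambda^{1/k},\qquad \theta\triangleq\ln\kappa=\Big(\frac1k-o(1)\Big)\ln\ln d.$$
For large $d$ we have $1\le\theta\le\kappa\le\Lambda$ and $(1-\zeta)\kappa\ge1$.

Set $z_a=1$. For a node $c$ of depth $t\ge1$ with parent $q$, set
$$z_c\triangleq\min\Big\{\kappa^{k-t}x_c,\ \ z_q\Big((1-\zeta)\frac{x_c}{x_q}+\frac{\zeta}{|\mathcal A|}\Big)\Big\}.$$
The second term ensures $\sum_{a'}z_{qoa'}\le z_q$. By induction, $z_c\ge(1-\zeta)^tx_c\ge(1-\epsilon/2)x_c$.

Call a non-root node *light* if the first term attains the minimum. Call all other nodes, including the root, *heavy*.

*Light nodes.* Let $q$ be light. Since $(1-\zeta)\kappa\ge1$, every child $c$ of $q$ is light, and $z_c/z_q=x_c/(\kappa x_q)$. We claim that $\ln M_q\le\theta\mu_q$. By induction from the leaves, $M_c-1\le\kappa\mu_c$ for each child. Then (10) and (11) give
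$$\ln M_q\le\theta r_q+\sum_c\frac{x_c}{x_q}\mu_c\le\theta\mu_q\le\Lambda.$$

*Heavy nodes.* Let $q$ be heavy. All its ancestors are heavy, so
$$z_q\ge(\zeta/|\mathcal A|)^k=\kappa^k/\Lambda.$$
We claim that $\ln M_q\le\Lambda x_q\mu_q$. We again use induction from the leaves, and bound the terms of (10) separately.

- If $q$ is the root, then $x_q=1$. Otherwise $x_q\ge z_q/\kappa^{k-1}\ge\kappa/\Lambda$. In both cases $\theta r_q\le\Lambda x_qr_q$.
- A light child $c$ contributes at most
$$\frac{z_c}{z_q}(M_c-1)\le\kappa^{k-1}x_c\cdot\frac{\Lambda}{\kappa^k}\cdot\kappa\mu_c=\Lambda x_c\mu_c.$$
- A heavy child $c$ has $z_c\le z_q$, so it contributes at most $\ln M_c\le\Lambda x_c\mu_c$.

By (11), these bounds sum to $\Lambda x_q\mu_q\le\Lambda$. Lemma 5.1 applies again, and we obtain the following theorem.

**Theorem 5.2.** *Fix $h\ge2$ and $\epsilon\in(0,1)$. Round-Plan is a deterministic polynomial-time $\big(1-\epsilon,\ (1+o(1))\ln d/\ln^{(h)}d\big)$-approximation for horizon-$h$ (C)C-POMDP. If $|\mathcal A|$ is fixed, it is a $\big(1-\epsilon,\ (1+o(1))(h-1)\ln d/\ln\ln d\big)$-approximation.*

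**Corollary 5.3.** *Assume* P $\ne$ NP, *and fix $h\ge2$ and $\alpha\in(0,1)$. The threshold of $\beta$ for polynomial-time $(\alpha,\beta)$-approximation is $(1\pm o(1))\ln d/\ln^{(h)}d$. For any fixed number of actions, it is $(1\pm o(1))(h-1)\ln d/\ln\ln d$.*

**Remark.** In Type I, the honest plan acts in every non-absorbing state that it reaches. Theorem 4.1 therefore also holds when plans must cover the full horizon. Theorem 4.2 and the rounding of Sec. 5.3 use the option to stop that Definition 2.1 provides.

## 6 Conclusion

We determined how far the approximability of constant-horizon (C)C-POMDP extends to many constraints. Unless P = NP, a polynomial-time planner that keeps a constant fraction of the optimal reward must, in the worst case, exceed some budget by a factor of about $\ln d/\ln^{(h)}d$. With a fixed number of actions and the option to stop, the factor is about $(h-1)\ln d/\ln\ln d$. Both bounds are attained by rounding the same linear relaxation, and neither changes under full observability. We leave open how the threshold moves between the two values when the number of actions grows polylogarithmically in $d$.

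## References

[Carlson *et al.*, 2026] Charlie Carlson, Yury Makarychev, and Ron Mosenzon. Hardness of approximation for shortest path with vector costs. In *SODA*, 2026. arXiv:2510.21058.

[Chuzhoy *et al.*, 2007] Julia Chuzhoy, Venkatesan Guruswami, Sanjeev Khanna, and Kunal Talwar. Hardness of routing with congestion in directed graphs. In *STOC*, 2007.

[Dinur and Steurer, 2014] Irit Dinur and David Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. Numbering follows arXiv:1305.1979.

[Feige, 1998] Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[Garg *et al.*, 2000] Naveen Garg, Goran Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

[Guo *et al.*, 2022] Xiangyu Guo, Guy Kortsarz, Bundit Laekhanukit, Shi Li, Daniel Vaz, and Jiayi Xian. On approximating degree-bounded network design problems. *Algorithmica*, 84, 2022.

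[Khonji *et al.*, 2019] Majid Khonji, Ashkan Jasour, and Brian Williams. Approximability of constant-horizon constrained POMDP. In *IJCAI*, 2019.

[Li *et al.*, 2024] Shi Li, Chenyang Xu, and Ruilong Zhang. Polylogarithmic approximations for robust s-t path. In *ICALP*, 2024.

[Makarychev *et al.*, 2024] Yury Makarychev, Max Ovsiankin, and Erasmo Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. arXiv:2404.17669, 2024.

[Naor *et al.*, 1995] Moni Naor, Leonard J. Schulman, and Aravind Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

[Papadimitriou and Yannakakis, 2000] Christos H. Papadimitriou and Mihalis Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Raghavan and Thompson, 1987] Prabhakar Raghavan and Clark D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.
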